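# The Error Probability of AMP-Decoded Sparse Superposition Codes with Worst-Case Power Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rush and Venkataramanan showed that, under approximate message passing (AMP) decoding, the probability that a sparse superposition code exceeds a target section error rate decays exponentially in $n/(\log M)^{2T}$. Here $n$ is the block length, $M$ the section size, and $T$ the number of iterations. They proved this for an exponentially decaying power allocation, and noted that it extends to other allocations for which state evolution predicts success. We determine how far this general bound can be improved.

We consider Gaussian designs and allocations with comparable section powers, for which state evolution advances by $\Omega(1/T)$ per step and ends at error $M^{-\Omega(1/T^2)}$. For a small fixed target, the worst-case exponent over this class is $n(\Theta(T^2)/\log M)^{T-1}$, up to an additive constant. This holds at every fixed rate below capacity, with $L\ge(\log M)^{40}$ sections, for $T$ between a rate-dependent constant and a small multiple of $\sqrt{\log M/\log\log M}$. The lower bound on the error probability comes from a staircase allocation, and makes no assertion about the exponential one. As a consequence, state evolution stops guaranteeing reliable decoding over the class when $\log M=(\log L)^{2+o(1)}$.

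## I. Introduction

We consider the additive white Gaussian noise channel with noise variance $\sigma^2$ and average input power $P$, whose capacity is $\mathcal C=\frac12\log(1+P/\sigma^2)$ nats. Sparse superposition codes, also called sparse regression codes (SPARCs), were introduced for this channel by Joseph and Barron [1], [2]. With a suitable power allocation, they achieve every rate $R<\mathcal C$ under adaptive hard-decision decoding [2], adaptive soft-decision decoding [3], and approximate message passing (AMP) [4], [5].

The progress of AMP is predicted by a scalar recursion called state evolution. Rush and Venkataramanan [6] bounded the probability of a large departure from this prediction. For fixed $\epsilon>0$ and large code parameters, their result on the section error rate $\mathcal E_T$ after $T$ iterations has the form
$$
\mathbb P(\mathcal E_T>\epsilon)\le K^T(T!)^{11}\exp\Big\{-\frac{n\epsilon^2}{K^T(T!)^{17}(\log M)^{2T}}\Big\}.\tag{1.1}
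$$
It is proved for the exponentially decaying allocation, and [6, Remark 7] notes that it holds for any allocation with a similar guarantee on the progress of state evolution. The bound is used in [7] to interpret the loss of concentration seen in simulations as $M$ grows. Its method of proof has been carried over to spatially coupled codes [8], [9].

The factor $(\log M)^{2T}$ comes from a Lipschitz estimate applied once per iteration, so one may suspect that it can be removed. We show that over general allocations, about half of the power can be removed and no more. The worst-case exponent is
$$
n\,\frac{\Theta(1)^T\,(T!)^2}{(\log M)^{T-1}}.
$$
To our knowledge, no earlier lower bound shows that a power of $\log M$ growing with $T$ is necessary.

Our example is related to the block allocations of Greig and Venkataramanan [7], which give each block roughly the least power needed to decode it. Our analysis uses Gaussian conditioning [12], [13] in an orthonormal basis built from the iterates. Such bases appear in [2], [3], and in the non-asymptotic AMP analyses of Li and Wei [10] and Reeves [11]. We take from [10] the idea of proving concentration uniformly over the coefficients in this basis. Reeves also shows that his bounds for general Lipschitz recursions are tight in certain settings. Those results do not identify the rate of error growth for the SPARC denoiser.

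### A. The sparse regression codebook

The design matrix $\mathbf A$ has $n$ rows and $N=ML$ columns, with i.i.d. $\mathcal N(0,1/n)$ entries. Its columns form $L$ sections of size $M$, and $nR=L\log M$. We ignore the rounding of $n$, since all constants below are locally uniform in $R$.

A power allocation is a list of positive numbers $P_1,\dots,P_L$ with sum $P$. The message vector $\boldsymbol\beta\in\mathbb R^N$ has one non-zero entry in each section $\ell$, equal to $\mu_\ell:=\sqrt{nP_\ell}$. The decoder receives $\mathbf y=\mathbf A\boldsymbol\beta+\mathbf w$, where $\mathbf w\sim\mathcal N(0,\sigma^2\mathbf I)$. By symmetry, we assume that the non-zero entry is the first one in every section.

### B. Notation

We write $\mathbf x_{(\ell)}$ for section $\ell$ of a vector, $\mathbf X^*$ for a transpose, and $\mathbf e_1$ for the first basis vector of $\mathbb R^M$. The Euclidean and operator norms are both written $\|\cdot\|$. Let $[u]_0^1=\min\{1,\max\{u,0\}\}$, and let $\mathcal Q$ be the standard Gaussian tail function. For a vector of *logits* $\boldsymbol\xi\in\mathbb R^M$, $\mathsf{sm}(\boldsymbol\xi)$ is the probability vector proportional to $(e^{\xi_j})_j$. We put
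$$
m:=\log M,\qquad x_*:=\sqrt{2m},\qquad \theta_\ell:=\sqrt{LP_\ell/(2R)},
$$
so that $\mu_\ell=x_*\theta_\ell$. We call $\theta_\ell$ the *threshold* of section $\ell$.

Generic positive constants $K,\kappa$ depend only on $P,\sigma^2,R$ and the parameter $B$ of Definition 1. Numbered constants keep their values. Throughout, $M$ is large in terms of these constants, and $o(\cdot)$ refers to $M\to\infty$, uniformly in the other parameters.

### C. The AMP decoder

For $x,b>0$ and $\mathbf Z\sim\mathcal N(0,\mathbf I_M)$, let
$$
\mathbf W(x,b):=\mathsf{sm}\big(b(x\mathbf e_1+\mathbf Z)\big),\qquad \mathsf{mmse}(x):=1-\mathbb E\,W_1(x,x).
$$
State evolution is the non-increasing sequence defined by
$$
\tau_0^2=\sigma^2+P,\qquad \tau_{t+1}^2=\sigma^2+\sum_\ell P_\ell\,\mathsf{mmse}(\mu_\ell/\tau_t).\tag{1.2}
$$
The predicted squared error after $t$ iterations is $\sigma_t^2:=\tau_t^2-\sigma^2$. The decoder of [5], [6] starts from $\boldsymbol\beta^0=\mathbf 0$ and computes
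$$
\begin{aligned}
&\mathbf z^t=\mathbf y-\mathbf A\boldsymbol\beta^t+\Omega_t\mathbf z^{t-1},&&\mathbf s^t=\boldsymbol\beta^t+\mathbf A^*\mathbf z^t,\\
&\mathbf W^t_\ell=\mathsf{sm}\big(\mu_\ell\mathbf s^t_{(\ell)}/\tau_t^2\big),&&\boldsymbol\beta^{t+1}_{(\ell)}=\mu_\ell\mathbf W^t_\ell,
\end{aligned}\tag{1.3}
$$
where $\Omega_0=0$ and $\Omega_t=(P-\|\boldsymbol\beta^t\|^2/n)/\tau_{t-1}^2$. The section error rate $\mathcal E_t$ is the fraction of sections in which the largest entry of $\boldsymbol\beta^t$ is in the wrong position.

### D. Structure of the paper and main contributions

- Section II defines the class of allocations, and bounds the sensitivity of one step of state evolution.
- Section III states the lower bound (Theorem 1) and the matching upper bound (Theorem 2). It then derives the worst-case exponent and the critical section size.
- Section IV proves both theorems. The main ingredient is Lemma 5, which reduces AMP to a scalar recursion with an error that grows only polynomially in the iteration number.
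- Section V proves Lemma 5. The remaining lemmas are proved in the appendices.

## II. Sensitivity of the State Evolution Parameters

For a probability vector $\mathbf W$ with positive entries, let $\Lambda(\mathbf W)=\log\frac{W_1}{1-W_1}$ and
$$
\phi_1(\mathbf W)=1-W_1,\qquad \phi_2(\mathbf W)=\|\mathbf e_1-\mathbf W\|^2,\qquad \phi_3(\mathbf W)=\Big[\max_{j\ge2}\log\frac{W_j}{W_1}\Big]_0^1 .
$$
The vector $\mathbf W(x,x)$ is the posterior mean of a uniformly random basis vector observed at amplitude $x$ in unit Gaussian noise. Hence $\mathsf{mmse}$ is non-increasing, and
$$
\mathsf{mmse}(x)=\mathbb E\phi_1(\mathbf W(x,x))=\mathbb E\phi_2(\mathbf W(x,x))\le\mathbb E\phi_2(\mathbf W(x,b)).\tag{2.1}
$$
Changing $x$ only shifts the mean of $Z_1$. For bounded $\phi$, differentiating the density and applying Cauchy–Schwarz to the likelihood ratio give, respectively,
$$
\begin{aligned}
\partial_x\mathbb E\phi(\mathbf W(x,b))&=\operatorname{Cov}\big(Z_1,\phi(\mathbf W(x,b))\big),\\
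\mathbb E\phi(\mathbf W(x,b))&\le e^{(x-x')^2/2}\big[\mathbb E\phi^2(\mathbf W(x',b))\big]^{1/2}.
\end{aligned}\tag{2.2}
$$

**Lemma 1.** *Let $4\le\upsilon\le x_*$ and $\mathbf W=\mathbf W(x,b)$.*

**(a)** *If $x,b\ge x_*+\upsilon$, then $\mathbb P(\Lambda(\mathbf W)<x_*\upsilon/4)\le2e^{-\upsilon^2/8}$ and $\mathbb E\phi_1(\mathbf W)\le3e^{-\upsilon^2/8}$.*

**(b)** *If $x,b\le x_*-\upsilon$ and $|x-b|\le\upsilon/4$, then $\mathbb E\|\mathbf W\|_\infty\le2e^{-\upsilon^2/32}$.*

**(c)** *If $x\le x_*-\upsilon$ and $b\ge x_*$, then $\mathbb E\phi_3(\mathbf W)\ge1-2e^{-\upsilon^2/8}$ and $\mathbb E\phi_2(\mathbf W)\ge2-x_*/b-6e^{-\upsilon^2/8}$.*

**(d)** *As $M\to\infty$, $\mathsf{mmse}(x_*+u)\to\mathcal Q(u)$ and $\mathsf{mmse}'(x_*+u)\to\mathcal Q'(u)$, uniformly for $u$ in compact subsets of $[0,\infty)$.*

*Proof:* See Appendix A. ∎

Thus a section becomes decodable when $\tau_t$ falls below $\theta_\ell$, across a window of width of order $1/\sqrt m$. A block of equal sections with total power $\omega$ inside this window gives the map (1.2) a slope of order $\omega\sqrt m$. Our example places such a block at every step but the last.

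### A. The class of allocations

**Definition 1.** Let $B\ge1$. An allocation is *$(T,B)$-regular* if

- (R1) $1/B\le LP_\ell\le B$ for all $\ell$, and
- (R2) $\tau_t^2-\tau_{t+1}^2\ge1/(BT)$ for $0\le t<T$.

It is *$(T,B)$-decodable* if, in addition,

- (R3) $\sigma_T^2\le PM^{-1/(BT^2)}$.

These conditions are modelled on [6, Lemma 2]. There the progress per step is of the order of the gap to capacity $\Delta_R$, $T$ is of order $1/\Delta_R$, and the final error is about $M^{-\kappa\Delta_R^2}$. We always assume that
$$
T\le\kappa_*\sqrt{\log M/\log\log M}\tag{2.3}
$$
for a small constant $\kappa_*$. Up to this constant, it is the range of $T$ covered in [6]. Note that (2.3) implies $1/\sqrt m=o(1/T)$.

Let $\chi=1/(6B\tau_0T)$, so that $\tau_t-\tau_{t+1}\ge3\chi$ for $t<T$. At step $t<T$, call section $\ell$ *strong* if $\theta_\ell\ge\tau_t+\chi$, *weak* if $\theta_\ell\le\tau_t-\chi$, and *critical* otherwise. Then
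$$
\text{a section that is not weak at some step is strong at all later steps.}\tag{2.4}
$$
In particular, if $\Pi_t$ is the total power of the critical sections at step $t$, then $\sum_t\Pi_t\le P$. From now on $\upsilon:=x_*\chi/(2\tau_0)$, and $\kappa_*$ is small enough that $3e^{-\upsilon^2/32}\le m^{-7}$.

Suppose that the denoiser of step $t$ is given $(1+c)\boldsymbol\beta$ plus Gaussian noise of variance $v^2$. Its weights in section $\ell$ are then distributed as
$$
\mathbf W_{\ell,t}(c,v):=\mathbf W\big((1+c)\mu_\ell/v,\ \mu_\ell v/\tau_t^2\big).\tag{2.5}
$$
Let $D_{i,t}(c,v):=\sum_\ell P_\ell\,\mathbb E\phi_i(\mathbf W_{\ell,t}(c,v))$. For $i=1,2$ we have $D_{i,t}(0,\tau_t)=\sigma_{t+1}^2$.

**Lemma 2.** *There is $0<\kappa_1\le\frac12\min\{1,\sigma\}$ with the following property. Let the allocation be $(T,B)$-regular, let $t<T$, and let $\varsigma:=|c|+|v-\tau_t|\le\kappa_1/T$. Then the arguments in (2.5) satisfy the hypothesis of Lemma 1(a) for strong sections, and that of Lemma 1(b) for weak sections. For $i=1,2$,*
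$$
\big|\mathbb E\phi_i(\mathbf W_{\ell,t}(c,v))-\mathsf{mmse}(\mu_\ell/\tau_t)\big|\le\begin{cases}K\sqrt m\,\varsigma&\text{if $\ell$ is critical,}\\ Km^{-3}\varsigma&\text{otherwise.}\end{cases}\tag{2.6}
$$
*Moreover, for every $\ell$,*
$$
\mathbb E\phi_1(\mathbf W_{\ell,t}(c,v))\le2e^{Km\varsigma^2}\,\mathsf{mmse}(\mu_\ell/\tau_t)^{1/4}.\tag{2.7}
$$

*Proof:* See Appendix B. ∎

## III. Worst-Case Performance of the AMP Decoder

Our main result is the following lower bound.

**Theorem 1.** *Fix $P,\sigma^2$ and $0<R<\mathcal C$. There are positive constants $B,T_0,\epsilon_0,\kappa_*,\kappa,K$ for which the following holds. Let $M$ be sufficiently large, let $L\ge(\log M)^{40}$, and let $T\ge T_0$ satisfy (2.3). Then there is a non-increasing $(T,B)$-decodable allocation with $2T-1$ levels that has the two properties below.*

**(a)** *With $k=\big\lfloor\frac{\log\min\{L,M\}}{8\log\log M}\big\rfloor$,*
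$$
\mathbb P\big(\mathcal E_t>\epsilon_0\text{ for all }T\le t\le T+k\big)\ge\kappa\exp\Big\{-n\Big(\frac{KT^2}{\log M}\Big)^{T-1}\Big\}.
$$

**(b)** *For $M^{-1/2}\le\epsilon\le\kappa/T$,*
$$
\mathbb P\Big(\frac{\|\boldsymbol\beta^{T-1}-\boldsymbol\beta\|^2}n\ge\sigma_{T-1}^2+\epsilon\Big)\ge\kappa\exp\Big\{-n\epsilon^2\Big(\frac{KT^2}{\log M}\Big)^{T-1}\Big\}.
$$

The next theorem shows that no allocation in the class is substantially worse.

**Theorem 2.** *Fix $P,\sigma^2,R$ and $B$. There are positive constants $\kappa_*,\kappa,K$ such that the following holds for sufficiently large $M$, every $L$, every $T\ge1$ satisfying (2.3), and every $(T,B)$-regular allocation.*

**(a)** *If $T\ge3$ and the allocation is $(T,B)$-decodable, then for $KM^{-1/(8BT^2)}\le\epsilon\le1$,*
$$
\mathbb P(\mathcal E_T>\epsilon)\le K\exp\Big\{-n\epsilon^2\Big(\frac{\kappa T^2}{\log M}\Big)^{T-1}\Big\}.
$$

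**(b)** *For $M^{-1/2}\le\epsilon\le1$,*
$$
\mathbb P\Big(\Big|\frac{\|\boldsymbol\beta^T-\boldsymbol\beta\|^2}n-\sigma_T^2\Big|\ge\epsilon\Big)\le K\exp\Big\{-n\epsilon^2\Big(\frac{\kappa T^2}{\log M}\Big)^{T}\Big\}.
$$

Both theorems are proved in Section IV.

**Remarks:**

1. Probabilities are taken over the design matrix and the channel noise.

2. In Theorem 1, $\sigma_{T-1}^2$ is bounded away from zero, so $T$ is the stopping time that state evolution prescribes. Part (a) shows that $k$ further iterations do not repair the failure.

3. The allocation of Theorem 1 is also $(T-1,2B)$-regular. Theorem 1(b) therefore matches Theorem 2(b) applied with $T-1$ iterations, including the dependence on $\epsilon$.

4. The dependence of the deviation probability on $T$ is left open in [6, Remark 4 and Sec. III-A]. Since $T^{2(T-1)}=\Theta(1)^T(T!)^2$, in our class the factor $(T!)^{-17}$ in (1.1) improves to $(T!)^{2}$. The reason is that the critical sections of all the steps share one power budget.

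5. The allocation of Theorem 1 depends on $L,M,T$ and is designed to be bad. The theorem limits bounds that hold over the whole class, and does not exclude a better bound for the exponential allocation. It concerns the decoder (1.3), in which $\tau_t$ is precomputed. We make no claim about the variant of [7] that estimates $\tau_t$ online.

### A. Worst-case error exponent

Take the constants of Theorem 1, and fix $0<\epsilon\le\epsilon_0$. Let $p^*$ be the supremum of $\mathbb P(\mathcal E_T>\epsilon)$ over $(T,B)$-decodable allocations. Parts (a) of the two theorems give the following.

**Corollary 1.** *For fixed $T\ge T_0$ and $M=L^{\mathsf a}$ with $\mathsf a>0$, we have $-\log p^*=\Theta\big(n/(\log n)^{T-1}\big)$.*

In the same regime, (1.1) gives an exponent of order $n/(\log n)^{2T}$.

### B. Effect of $M$ for a given $L$

It is asked in [6, Sec. III-A] how to choose $M$ for a given $L$ without losing concentration around state evolution. For the worst allocation, we can locate the point where the prediction of success breaks down.

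**Corollary 2.** *Fix $R<\mathcal C$ and $0<\epsilon\le\epsilon_0$, and let $L,M\to\infty$.*

**(a)** *If $\log M\le(\log L)^2$, then $p^*\le\exp\{-L^{1-o(1)}\}$, uniformly over $T\ge3$ satisfying (2.3).*

**(b)** *If $K(\log L)^2\log\log L\le\log M\le L^{1/40}$, then $T=\lceil\log n\rceil$ satisfies (2.3) and $p^*\ge\kappa$, although (R3) forces $\sigma_T^2\to0$.*

*Proof:* By (2.3), $M^{-1/(8BT^2)}\to0$. For (a), $T=o(\sqrt m)$ gives $T\log(m/(\kappa T^2))=o(\sqrt m)=o(\log L)$, and we apply Theorem 2(a).

For (b), we have $T\le2\log L$ and $m/\log m\ge\frac K3(\log L)^2$, so (2.3) holds if $K$ is large. The base $KT^2/m$ in Theorem 1(a) is eventually below $1/e$, so the exponent there is at most $e$. ∎

## IV. Proofs of Theorems 1 and 2

### A. Definitions and main lemmas

Fix a $(T,B)$-regular allocation. We condition on $\mathbf w$ and assume that $\hat\sigma^2:=\|\mathbf w\|^2/n\le2\sigma^2$. Only steps $t\le\bar t:=\lfloor m/\log m\rfloor$ are needed, and $\bar t+1\le\min\{m,n,N\}$. Define
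$$
\mathbf q^t=\boldsymbol\beta-\boldsymbol\beta^t,\quad d_{1,t}=\frac{\boldsymbol\beta^*\mathbf q^t}n,\quad d_{2,t}=\frac{\|\mathbf q^t\|^2}n,\quad \hat\tau_t=\frac{\|\mathbf z^t\|}{\sqrt n},\quad \Delta_t=\max_{i=1,2}|d_{i,t}-\sigma_t^2|.
$$
Then $\Delta_0=0$ and $d_{2,t}\le2P$. The first lemma is a version of the representations in [10], [11].

**Lemma 3.** *On an enlarged probability space there are independent standard Gaussian vectors $\mathbf g_t\in\mathbb R^n$ and $\mathbf h_t\in\mathbb R^N$, $t\le\bar t$, with the following property. Let $\mathbf G_t=[\mathbf g_0|\cdots|\mathbf g_t]$ and $\mathbf H_t=[\mathbf h_0|\cdots|\mathbf h_t]$. Then*
$$
\mathbf z^t=\mathbf w+\mathbf G_t\mathbf u_t+\mathbf r^t,\qquad \mathbf s^t=\boldsymbol\beta+\mathbf H_t\mathbf a_t+\boldsymbol\zeta^t,\tag{4.1}
$$
*where the random vectors $\mathbf u_t,\mathbf a_t\in\mathbb R^{t+1}$ satisfy $\|\mathbf u_t\|^2=d_{2,t}$ and $\|\mathbf a_t\|=\hat\tau_t$, and*
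$$
\|\mathbf r^t\|\le\sqrt n\rho_t+\|\mathbf X_t\|\|\mathbf u_t\|,\qquad \|\boldsymbol\zeta^t\|\le\sqrt n\,\big\|\tfrac1n\mathbf G_t^*\mathbf z^t-\mathbf u_t\big\|+\|\mathbf X_t\|\hat\tau_t.\tag{4.2}
$$
*Here $\mathbf X_t$ is a $(t+1)\times(t+1)$ matrix with i.i.d. $\mathcal N(0,1)$ entries, $\rho_0=0$, and $\rho_t=\|\frac1n\mathbf H_{t-1}^*\mathbf q^t+\Omega_t\mathbf a_{t-1}\|$. If $\mathbf q^0,\dots,\mathbf q^t$ are linearly independent, then $\boldsymbol\zeta^t$ lies in their span. Finally, $\mathbf a_0$ is independent of $\mathbf h_0$.*

Let $\mathbf H_{t,\ell}$ consist of the rows of $\mathbf H_t$ in section $\ell$. We compare the weights of the decoder with the *Gaussian weights*
$$
\tilde{\mathbf W}^t_\ell(c,\mathbf a)=\mathsf{sm}\Big(\frac{\mu_\ell}{\tau_t^2}\big((1+c)\mu_\ell\mathbf e_1+\mathbf H_{t,\ell}\mathbf a\big)\Big).
$$
For fixed $c$ and $\mathbf a\ne\mathbf 0$, these are independent across sections and distributed as in (2.5) with $v=\|\mathbf a\|$.

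For arrays $\mathbf W=(\mathbf W_\ell)_\ell$ of probability vectors, let $\mathsf d(\mathbf W,\mathbf W')=\sum_\ell P_\ell\|\mathbf W_\ell-\mathbf W'_\ell\|_1$, and define the statistics
$$
\begin{aligned}
\Phi_i(\mathbf W)&=\sum_\ell P_\ell\,\phi_i(\mathbf W_\ell),\qquad i=1,2,3,\\
\mathbf J_t(\mathbf W,\mathbf a)&=\sum_\ell P_\ell\Big[\mu_\ell^{-1}\mathbf H_{t,\ell}^*(\mathbf e_1-\mathbf W_\ell)+\tau_t^{-2}\big(1-\|\mathbf W_\ell\|^2\big)\mathbf a\Big],\\
\Psi_t(\mathbf W)&=\sum_{\ell\text{ strong at }t}P_\ell\Big[\frac{x_*\upsilon}4-\Lambda(\mathbf W_\ell)\Big]_0^1+\sum_{\ell\text{ weak at }t}P_\ell\Big[\log\big(m^3\|\mathbf W_\ell\|_\infty\big)\Big]_0^1 .
\end{aligned}
$$
The last one is used only for $t<T$. From the definitions,
$$
d_{i,t+1}=\Phi_i(\mathbf W^t)\quad(i=1,2),\qquad \rho_{t+1}=\|\mathbf J_t(\mathbf W^t,\mathbf a_t)\|.\tag{4.3}
$$
At the Gaussian weights, $\Phi_i$ has mean $D_{i,t}(c,\|\mathbf a\|)$. The mean of $\mathbf J_t$ is $\mathbf 0$, because Gaussian integration by parts gives
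$$
\mathbb E[\mathbf H_{t,\ell}^*\tilde{\mathbf W}^t_\ell]=\mu_\ell\tau_t^{-2}\,\mathbb E[1-\|\tilde{\mathbf W}^t_\ell\|^2]\,\mathbf a .
$$

For a parameter $\delta>0$, set
$$
\delta_0=\delta,\qquad\delta_1=\sqrt m\,\delta,\qquad\delta_t=t^2m\delta\quad(t\ge2).
$$
The ratio $\delta_{t+1}/\delta_t$ is at most $4\sqrt m$ for $t\le1$, and at most $4$ afterwards.

**Lemma 4.** *Let $\max\{K/\sqrt n,1/M\}\le\delta\le1/\sqrt m$. Given $\mathbf w$, there is an event $\mathcal G$ of probability at least $1-Ke^{-\kappa n\delta^2}$ on which the following hold for all $t\le\bar t$ with $\delta_t\le1$.*

**(a)** *If $\rho_t\le1$, then $|\hat\tau_t^2-\hat\sigma^2-d_{2,t}|+\|\boldsymbol\zeta^t\|/\sqrt n\le K(\rho_t+\delta_t)$.*

**(b)** *For all $|c|\le\frac12$ and $\|\mathbf a\|\le2\tau_0$, each of $\Phi_1,\Phi_2,\Phi_3,\mathbf J_t,\Psi_t$, evaluated at $\tilde{\mathbf W}^t(c,\mathbf a)$, is within $K(t+1)m\delta$ of its mean.*

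**(c)** *For $\|\mathbf a\|\le2\tau_0$, replacing any array $\mathbf W$ by another array $\mathbf W'$ changes $\Phi_1$, $\Phi_2$ and $\mathbf J_t(\cdot,\mathbf a)$ by at most $K\mathsf d(\mathbf W,\mathbf W')+K\delta$.*

**(d)** *Writing $\boldsymbol\zeta^0=c_0\boldsymbol\beta$, we have $\rho_1\le K\delta_1$ and $|d_{i,1}-D_{i,0}(c_0,\hat\tau_0)|\le K\delta_1$ for $i=1,2$.*

Lemmas 3 and 4 are proved in Appendix C. The next lemma is proved in Section V.

**Lemma 5.** *There is $\kappa_0>0$ such that the following holds on $\mathcal G$. Let $t<T$, and suppose that*
$$
|\hat\sigma^2-\sigma^2|\le\kappa_0/T,\qquad\max_{r\le t}\Delta_r\le\kappa_0/T,\qquad\delta_t\le\kappa_0/T^2.\tag{4.4}
$$
*Then there is a scalar $c_t$ with $\varsigma_t:=|c_t|+|\hat\tau_t-\tau_t|\le\kappa_1/T$ such that*
$$
\rho_t\le K\delta_t,\qquad|\hat\tau_t^2-\hat\sigma^2-d_{2,t}|\le K\delta_t,\qquad|c_t|\le K\delta_t/\sigma_t,\tag{4.5}
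$$
$$
|d_{i,t+1}-D_{i,t}(c_t,\hat\tau_t)|\le K\delta_{t+1},\qquad i=1,2.\tag{4.6}
$$

### B. Comments on Lemma 5

The constant $K$ does not depend on $t$, and the errors in (4.5) and (4.6) do not involve $\Delta_t$. Any exponential growth of $\Delta_t$ must therefore come from the slopes of the scalar maps $D_{i,t}$. This is why one lemma gives both theorems.

The reason the errors do not compound is (2.4). The remainder $\boldsymbol\zeta^t$ is a combination of $\boldsymbol\beta$ and the earlier estimates. In a typical section, either all the earlier estimates are nearly zero, or the current decision has too large a margin to be affected by them.

### C. The staircase allocation

Assume the hypotheses of Theorem 1. Put
$$
\Gamma=\tfrac12\big(P-\sigma^2(e^{2R}-1)\big),\qquad\iota=\min\Big\{\frac R2,\frac\Gamma{16\tau_0^2}\Big\},\qquad S=\sigma^2\big(e^{2(R-\iota)}-1\big).
$$
Since $R<\mathcal C$, we have $P-S\ge2\Gamma>0$. Let $\mathsf p,\gamma>0$ be small constants, and set $\omega=\gamma/T$ and $\vartheta=\mathsf p/(512\tau_0^2)\le1/512$. We take $T_0\ge14$ large in terms of these constants, so that in particular $\omega\le\mathsf p$.

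*The blocks.* Divide the sections into consecutive blocks
$$
\mathsf S_0,\ \mathsf C_0,\ \mathsf S_1,\ \mathsf C_1,\ \dots,\ \mathsf S_{T-2},\ \mathsf C_{T-2},\ \mathsf F,
$$
with equal powers inside each block. Let $\omega_0=\omega_1=\mathsf p$, and $\omega_t=\omega$ for $t\ge2$. We aim for the trajectory given by $\bar\tau_0=\tau_0$ and
$$
\bar\tau_{t+1}^2=\sigma^2+\mathsf p+\vartheta\omega_t+\sum_{r=t+1}^{T-2}\Big(\omega_r+\frac S{T-2}\Big),\qquad0\le t\le T-2.
$$
Let $u_0,\dots,u_{T-2}$ range over $[u_-,u_+]$, where $\mathcal Q(u_-)=2\vartheta$ and $\mathcal Q(u_+)=\vartheta/2$. The blocks other than $\mathsf S_0$ are specified as follows.

| Block | Nominal total power | Threshold |
|---|---|---|
| $\mathsf C_t$ | $\omega_t$ | $\bar\tau_t(1+u_t/x_*)$ |
| $\mathsf S_t$, $t\ge1$ | $S/(T-2)$ | $(\bar\tau_{t-1}+\bar\tau_t)/2$ |
| $\mathsf F$ | $\mathsf p$ | $\theta_{\mathsf F}=(\sigma^2+\mathsf p+2\vartheta\omega)^{1/2}$ |

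A block of nominal power $\varpi$ receives $\lceil L\varpi/(2R\theta^2)\rceil$ sections, where $\theta$ is its threshold computed with $u_t=0$. The block sizes thus do not depend on the $u_t$. The actual power of each block is at least its nominal power, and the excesses sum to at most $K/\sqrt m+KT/L=o(1/T)$. The block $\mathsf S_0$ receives all remaining sections and all remaining power.

*The first block.* For $t\ge2$, the squared threshold of $\mathsf S_t$ is $\sigma^2+S\frac{T-1-t}{T-2}+O(\mathsf p+\gamma+1/T)$. The other blocks in the table have total nominal power $O(\mathsf p+\gamma+1/T)$. The implied constants here depend only on $P,\sigma^2,R$. Comparing a Riemann sum with its integral, the fraction of sections outside $\mathsf S_0$ is
$$
\frac1{2R}\log\Big(1+\frac S{\sigma^2}\Big)+O(\mathsf p+\gamma+1/T)=1-\frac\iota R+O(\mathsf p+\gamma+1/T).
$$
Take $\mathsf p$, $\gamma$ and $1/T_0$ small. Then $\mathsf S_0$ has a fraction between $\iota/(2R)$ and $2\iota/R$ of the sections, and power between $\Gamma$ and $P$. Its squared threshold lies in $[4\tau_0^2,P/\iota]$. Also $\bar\tau_0^2-\bar\tau_1^2\ge\Gamma$, and $\bar\tau_t^2-\bar\tau_{t+1}^2\ge S/T$ for $1\le t\le T-2$.

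Hence there is a constant $B_0$, *independent of $\mathsf p$ and $\gamma$*, for which (R1) holds and $\bar\tau_t^2-\bar\tau_{t+1}^2\ge1/(B_0T)$ for $t\le T-2$. Define $\chi$, $\upsilon$ and $\kappa_0$ using $B_0$. Now decrease $\gamma$ so that $\gamma\le\kappa_0/3$ and $\theta_{\mathsf F}\le\bar\tau_{T-1}+\chi$.

The thresholds then decrease along the list of blocks. For $t\le T-2$, relative to $\bar\tau_t$, the blocks before $\mathsf C_t$ are strong and those after it are weak.

*Tuning the thresholds.* By Lemma 1(a), (b) and (d), uniformly in $u_0,\dots,u_{T-2}$,
$$
\sigma^2+\sum_\ell P_\ell\,\mathsf{mmse}(\mu_\ell/\bar\tau_t)-\bar\tau_{t+1}^2=\omega_t\big(\mathcal Q(u_t)-\vartheta+o(1)\big).
$$
The left side is continuous in $(u_0,\dots,u_{T-2})$. It is positive when $u_t=u_-$ and negative when $u_t=u_+$. The Poincaré–Miranda theorem [15] states that a continuous map from a cube in $\mathbb R^j$ to $\mathbb R^j$ has a zero if each component has opposite signs on the corresponding pair of faces. We choose the $u_t$ at such a zero. Then $\tau_t=\bar\tau_t$ for all $t\le T-1$, and in particular $\sigma_t^2\ge\mathsf p$ for these $t$.

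*The last step.* Let $\upsilon'=x_*\vartheta\omega/(8\tau_0^2)$, which is a constant multiple of $\sqrt m/T$. Decrease $\kappa_*$ so that
$$
3e^{-\upsilon'^2/8}\le e^{-\upsilon'^2/16}\le1/m.\tag{4.7}
$$
Since $\theta_{\mathsf F}^2=\tau_{T-1}^2+\vartheta\omega$, every section has $\mu_\ell/\tau_{T-1}\ge x_*+\upsilon'$. Lemma 1(a) gives $\sigma_T^2\le Pe^{-\upsilon'^2/16}\le\mathsf p/2$. Thus (R2) also holds at $t=T-1$ when $T_0$ is large. The allocation is $(T,B_0)$-regular, and it is $(T,B)$-decodable for a constant $B\ge B_0$.

### D. Proof of Theorem 1

Use the allocation just constructed. Let $\delta=\max\{K/\sqrt n,1/M\}$, with $K\ge1$ large enough that $\mathbb P(\mathcal G\mid\mathbf w)\ge\frac12$. Since $\min\{L,M\}\ge\max\{m^{40},m^{8k}\}$,
$$
\delta\le\min\{L,M\}^{-1/2}\le m^{-2k-10}.\tag{4.8}
$$

*A small excess of channel noise.* For $M^{-1/2}\le\epsilon\le1$ and a large constant $K_1$, put
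$$
\nu=K_1\delta+\epsilon\big(K_1T/\sqrt m\big)^{T-1}.
$$
Then $\nu\le m^{-3}$. This follows from $T\ge14$ when $T\le m^{1/4}$, and from $K_1T/\sqrt m\le\frac12$ otherwise.

By Stirling's formula, the density of $\hat\sigma^2/\sigma^2$ at $1+r$ is at least $\kappa\sqrt n\,e^{-nr^2/4}$ for $0\le r\le1$. Also $\nu\ge1/\sqrt n$ and $1/M\le\epsilon(T/\sqrt m)^{T-1}$. Therefore
$$
\mathbb P\big(\mathcal G\cap\{\nu\le\hat\sigma^2-\sigma^2\le2\nu\}\big)\ge\kappa e^{-Kn\nu^2}\ge\kappa\exp\big\{-n\epsilon^2(KT^2/m)^{T-1}\big\}.\tag{4.9}
$$
The rest of the argument is deterministic, on the event in (4.9).

*Lemma 5 applies at every $t<T$.* Only the condition on $\Delta_r$ needs checking, and we do this by induction. From (4.5), (4.6) and (2.6) we get $\Delta_1\le K\sqrt m\,\nu$ and then $\Delta_2\le Km\nu$, both of which are $o(1/T)$. For $2\le t\le T-2$, the only critical block is $\mathsf C_t$. Using $0\le\phi_i\le2$ on this block and (2.6) elsewhere,
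$$
\Delta_{t+1}\le2\omega+o(1/T)\le\kappa_0/T.
$$
Since $\sigma_t^2\ge\mathsf p$, (4.5) gives $|c_t|\le K\delta_t$ for all $t<T$.

*Amplification.* Let $\lambda_t=\hat\tau_t^2-\tau_t^2$. By (4.5), $\lambda_0\ge\nu/2$ if $K_1$ is large. Suppose that $t\le T-2$ and $\lambda_t\ge K_2\delta_t$, for a large constant $K_2$. In the block $\mathsf C_t$, the first argument in (2.5) is
$$
(1+c_t)(x_*+u_t)\frac{\tau_t}{\hat\tau_t}\le x_*+u_t-\kappa\sqrt m\,\lambda_t.
$$
For $0\le h<x_*+u_t$, we have
$$
\mathsf{mmse}(x_*+u_t-h)-\mathsf{mmse}(x_*+u_t)\ge\min\{\kappa h,\tfrac14\}.
$$
For $h\le u_t$ this follows from the derivative in Lemma 1(d). For $h>u_t$, monotonicity shows that the difference is at least $\frac12-2\vartheta-o(1)$.

By (2.1), the block $\mathsf C_t$ therefore contributes at least $\omega_t\min\{\kappa\sqrt m\,\lambda_t,\frac14\}$ to $D_{2,t}(c_t,\hat\tau_t)-\sigma_{t+1}^2$. By (2.6), the other blocks contribute at least $-Km^{-3}\lambda_t$, which cancels at most half of this. Since $\hat\sigma^2\ge\sigma^2$, (4.5) and (4.6) give, for a constant $\kappa_2>0$,
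$$
\lambda_{t+1}\ge2\omega_t\min\{\kappa_2\sqrt m\,\lambda_t,\tfrac1{16}\}-K\delta_{t+1}.\tag{4.10}
$$
Take $K_2$ larger than the $K$ in (4.10). Neither $K_2$ nor $\kappa_2$ depends on $K_1$.

Define $\underline\lambda_0=\nu/2$ and $\underline\lambda_{t+1}=\omega_t\min\{\kappa_2\sqrt m\,\underline\lambda_t,\frac1{16}\}$. If $K_1$ is large, then $\underline\lambda_t\ge K_2\delta_t$ for all $t<T$, for three reasons:

- In the first two steps the multiplier is $\kappa_2\mathsf p\sqrt m$, while $\delta_{t+1}/\delta_t\le4\sqrt m$. Only a constant factor is lost.
- In later steps the multiplier is $\Theta:=\kappa_2\gamma\sqrt m/T\ge4\ge\delta_{t+1}/\delta_t$.
- The cap $\omega_t/16$ exceeds $K_2\delta_{t+1}$, by (4.8).

Induction using (4.10) now gives $\lambda_t\ge\underline\lambda_t$ for all $t<T$. If $K_1\ge4/(\kappa_2\gamma)$, it follows that
$$
\lambda_{T-1}\ge\min\{\Theta^{T-1}\nu/2,\ \omega/16\}\ge\min\{2\epsilon,\ \omega/16\}.\tag{4.11}
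$$

*Part (b).* We have $\lambda_{T-1}\ge\max\{8\nu,K_2\delta_{T-1}\}$. With $K_2$ large, (4.5) yields
$$
d_{2,T-1}-\sigma_{T-1}^2\ge\lambda_{T-1}-2\nu-K\delta_{T-1}\ge\lambda_{T-1}/2.
$$
By (4.11), this is at least $\epsilon$ when $\epsilon\le\omega/32$. Together with (4.9), this proves (b).

*Part (a).* Take $\epsilon=1$, so that $\lambda_{T-1}\ge\omega/16$. From step $T-1$ onwards, a crude comparison suffices. The logits of $\mathbf W^t_\ell$ and $\tilde{\mathbf W}^t_\ell(0,\mathbf a_t)$ differ by at most $K\sqrt m\,\|\boldsymbol\zeta^t_{(\ell)}\|$. By Cauchy–Schwarz and Lemma 4(a), the $P_\ell$-weighted sum of these bounds is at most $Km(\rho_t+\delta_t)$.

The weights (in $\ell_1$) and the functions $\phi_i$ are Lipschitz in the logits (in $\ell_\infty$). As long as $\rho_t+\delta_t=o(1)$, Lemma 4 and (4.3) therefore give $\hat\tau_t\le2\tau_0$ and
$$
\rho_{t+1}+\delta_{t+1}+\max_{i\le3}\big|\Phi_i(\mathbf W^t)-D_{i,t}(0,\hat\tau_t)\big|\le m^2(\rho_t+\delta_t).\tag{4.12}
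$$
We start from $\rho_{T-1}+\delta_{T-1}\le Km^2\delta$. By (4.8), the left side of (4.12) is at most $Km^{-6}$ for $T-1\le t\le T+k-1$.

We claim that, for these $t$,
$$
\hat\tau_t^2\ge\theta_{\mathsf F}^2+\vartheta\omega\qquad\text{and}\qquad\hat\tau_t^2\ge\tau_t^2+\omega/16.\tag{4.13}
$$
Both inequalities hold at $t=T-1$, since $2\vartheta\le\frac1{16}$. For $t\ge T$ the first implies the second, since $\tau_t^2\le\sigma^2+\mathsf p/2$.

Assume (4.13) at step $t$. In the block $\mathsf F$, the arguments $x,b$ in (2.5) with $(c,v)=(0,\hat\tau_t)$ satisfy
$$
x=\frac{x_*\theta_{\mathsf F}}{\hat\tau_t}\le x_*-\upsilon',\qquad\frac{x_*}b=\frac{\tau_t^2}{\theta_{\mathsf F}\hat\tau_t}\le\frac{\tau_t}{\hat\tau_t}\le1-\frac\omega{128\tau_0^2}.
$$
So Lemma 1(c) applies: the decoder concentrates weight on wrong columns, which adds to the interference. Keeping only the contribution of $\mathsf F$, and using (4.7), (4.12) and Lemma 4(a),
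$$
\hat\tau_{t+1}^2\ge\sigma^2+\mathsf p+\frac{\mathsf p\,\omega}{128\tau_0^2}-\frac Km=\theta_{\mathsf F}^2+2\vartheta\omega-\frac Km\ge\theta_{\mathsf F}^2+\vartheta\omega.
$$
This proves (4.13) by induction.

Lemma 1(c) and (4.12) also give $\Phi_3(\mathbf W^t)>\mathsf p/2$. A section with $\phi_3>0$ is decoded wrongly, and $P_\ell\le B_0/L$. Hence $\mathcal E_{t+1}>\epsilon_0:=\mathsf p/(2B_0)$ for $T-1\le t\le T+k-1$. With (4.9), this proves (a). ∎

### E. Proof of Theorem 2

We work on $\mathcal G\cap\{|\hat\sigma^2-\sigma^2|\le\delta\}$, which has probability at least $1-Ke^{-\kappa n\delta^2}$. For a large constant $K_3$, define $\bar\Delta_0=\sqrt T\delta$ and
$$
\bar\Delta_{t+1}=\begin{cases}K_3\sqrt m\,\bar\Delta_t&t\le1,\\ K_3(1+\sqrt m\,\Pi_t)\bar\Delta_t&t\ge2.\end{cases}
$$
Suppose that $t<T$, that $\bar\Delta_t\le\kappa_0/T^2$, and that $\Delta_r+\sqrt T\delta_r\le\bar\Delta_r$ for all $r\le t$. Then Lemma 5 applies. Since $\sigma_t^2\ge1/(BT)$, (4.5) gives $\varsigma_t\le K\bar\Delta_t$. By (4.6) and (2.6),
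$$
\Delta_{t+1}\le K(1+\sqrt m\,\Pi_t)\bar\Delta_t+K\delta_{t+1}.
$$
The bounds on $\delta_{t+1}/\delta_t$ now give $\Delta_{t+1}+\sqrt T\delta_{t+1}\le\bar\Delta_{t+1}$, which continues the induction.

Since $\sum_r\Pi_r\le P$, the inequality of arithmetic and geometric means gives, for $3\le t\le T$,
$$
\bar\Delta_t\le\sqrt T\,\delta\,K_3^t\,m\Big(1+\frac{P\sqrt m}{t-2}\Big)^{t-2}.
$$
We use $T\le\sqrt m$ and absorb powers of $T$ into an exponential factor. This yields
$$
\bar\Delta_t\le\delta\big(K_4\sqrt m/T\big)^t\qquad\text{for }t\in\{T-1,T\},\ t\ge1,\tag{4.14}
$$
the cases $t\le2$ being immediate.

For a small constant $\kappa_3$, choose $\delta=\kappa_3\epsilon T^{-2}(K_4\sqrt m/T)^{-j}$, with $j=T-1$ for part (a) and $j=T$ for part (b). Then $\bar\Delta_j\le\kappa_3\epsilon/T^2$, so the induction runs up to step $j$. We have $1/M\le\delta\le1/\sqrt m$. We may also assume $\delta\ge K/\sqrt n$, since otherwise the claimed bounds are trivial. The exceptional probability is at most $K\exp\{-n\epsilon^2(\kappa T^2/m)^j\}$.

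Part (b) follows from $\Delta_T\le\bar\Delta_T<\epsilon$.

For part (a), apply Lemma 5 at $t=T-1$. We have $\varsigma_{T-1}\le K\kappa_3/T^2$, and $\delta_T\le4\delta_{T-1}\le4\kappa_3\epsilon$ because $T\ge3$. By (4.6), (2.7), Jensen's inequality and (R3), for small $\kappa_3$,
$$
d_{1,T}\le2Pe^{K\kappa_3^2m/T^4}M^{-1/(4BT^2)}+K\kappa_3\epsilon\le2PM^{-1/(8BT^2)}+K\kappa_3\epsilon.
$$
A wrongly decoded section has $\phi_1\ge\frac12$, and $P_\ell\ge1/(BL)$. Hence $\mathcal E_T\le2Bd_{1,T}\le\epsilon$ in the stated range of $\epsilon$. ∎

## V. Proof of Lemma 5

The hypothesis (4.4) at step $t$ implies the same hypothesis at all earlier steps. We prove the lemma by induction on $t$, together with the following assertions, where $\tilde{\mathbf W}^t:=\tilde{\mathbf W}^t(c_t,\mathbf a_t)$:
$$
\boldsymbol\zeta^t=\sum_{r\le t}\alpha^t_r\mathbf q^r,\qquad c_t=\sum_{r\le t}\alpha^t_r,\qquad\|\boldsymbol\alpha^t\|_1\le1,\tag{5.1}
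$$
$$
\Psi_t(\tilde{\mathbf W}^t)\le m^{-3}+K(t+1)m\delta,\tag{5.2}
$$
$$
\mathsf d(\mathbf W^t,\tilde{\mathbf W}^t)\le K_5\delta_{t+1},\qquad\rho_{t+1}\le K_5\delta_{t+1}.\tag{5.3}
$$
In this section, constants $K$ do not depend on $K_5$, while constants $K'$ may. We choose $K_5$ first, then $\kappa_0$, and then the lower bound on $M$.

Call a section *atypical* at step $r$ if its clipped term in $\Psi_r(\tilde{\mathbf W}^r)$ equals $1$. The total power of such sections is bounded by (5.2). At step $r$, a typical strong section has $\Lambda(\tilde{\mathbf W}^r_\ell)>x_*\upsilon/4-1$, and a typical weak section has $\|\tilde{\mathbf W}^r_\ell\|_\infty<em^{-3}$. Note that $x_*\upsilon\ge\kappa m/T\ge\sqrt m$.

Assume (5.1)–(5.3) at all steps before $t$. Then $\rho_t\le K_5\delta_t\le1$. Lemma 4(a) gives the second bound in (4.5), and also $\|\boldsymbol\zeta^t\|\le K'\sqrt n\,\delta_t$.

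### A. Step 1: The coefficients of $\boldsymbol\zeta^t$

We first estimate the Gram matrix of $\mathbf q^0,\dots,\mathbf q^t$. Since $\mathbf q^0=\boldsymbol\beta$, we have $(\mathbf q^0)^*\mathbf q^s/n=d_{1,s}$. For $1\le r<s\le t$,
$$
\frac{(\mathbf q^r)^*\mathbf q^s}n-d_{1,s}=-\sum_\ell P_\ell\,(\mathbf W^{r-1}_\ell)^*(\mathbf e_1-\mathbf W^{s-1}_\ell).
$$
By (5.3), replacing both arrays by their Gaussian versions changes the sum by at most $K'\delta_t$. Since $t\ge2$ here, (5.2) shows that the sections atypical at step $r-1$ or $s-1$ contribute at most $K(m^{-3}+\delta_t)$.

By (2.4), every other section is weak at step $r-1$ or strong at step $s-1$. In either case $\|\tilde{\mathbf W}^{r-1}_\ell\|_\infty\|\mathbf e_1-\tilde{\mathbf W}^{s-1}_\ell\|_1\le Km^{-3}$. Thus
$$
\big|(\mathbf q^r)^*\mathbf q^s/n-d_{1,s}\big|\le K'(m^{-3}+\delta_t)\le K'\kappa_0/T^2,\qquad r<s\le t.
$$
On the diagonal, $|d_{2,r}-d_{1,r}|\le2\kappa_0/T$. The normalized Gram matrix is therefore within $K'\kappa_0/T$ of $(d_{1,\max(r,s)})_{r,s}$ in operator norm.

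For $\boldsymbol\alpha\in\mathbb R^{t+1}$, let $A_r=\alpha_0+\dots+\alpha_r$. Then $\|\boldsymbol\alpha\|^2\le4\sum_rA_r^2$, and
$$
\sum_{r,s\le t}\alpha_r\alpha_s\,d_{1,\max(r,s)}=\sum_{r<t}(d_{1,r}-d_{1,r+1})A_r^2+d_{1,t}A_t^2.
$$
We now use (R2), (4.4) and $\sigma_t^2\ge1/(BT)$. For small $\kappa_0$ they give
$$
\frac1n\Big\|\sum_{r\le t}\alpha_r\mathbf q^r\Big\|^2\ge\frac1{2BT}\sum_{r<t}A_r^2+\frac{\sigma_t^2}2A_t^2.\tag{5.4}
$$
Hence the $\mathbf q^r$ are linearly independent, and Lemma 3 gives the expansion in (5.1). Applying (5.4) to $\boldsymbol\alpha^t$,
$$
|c_t|\le K'\delta_t/\sigma_t,\qquad\|\boldsymbol\alpha^t\|_1\le2\sqrt T\Big(\sum_{r\le t}A_r^2\Big)^{1/2}\le K'T\delta_t\le K'\kappa_0/T.\tag{5.5}
$$
This completes (4.5) and (5.1). It also shows that $\varsigma_t\le K'\kappa_0/T\le\kappa_1/T$.

### B. Step 2: The atypical sections

By Lemma 2, parts (a) and (b) of Lemma 1 apply at $(c,v)=(c_t,\hat\tau_t)$ to the strong and weak sections, respectively. With Markov's inequality for the weak sections, the mean of $\Psi_t$ at these parameter values is at most $Pm^{-4}\le m^{-3}$. Lemma 4(b) now gives (5.2).

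### C. Step 3: Comparison with the Gaussian weights

If $t=0$, then $\mathbf W^0=\tilde{\mathbf W}^0$, and Lemma 4(d) gives (4.6) and (5.3). Let $t\ge1$. By (5.1), $\boldsymbol\zeta^t=c_t\boldsymbol\beta-\sum_{r=1}^t\alpha^t_r\boldsymbol\beta^r$. The logits of $\mathbf W^t_\ell$ and $\tilde{\mathbf W}^t_\ell$ thus differ in $\ell_\infty$ by at most
$$
Km\|\boldsymbol\alpha^t\|_1\max_{r<t}\|\mathbf W^r_\ell\|_\infty.\tag{5.6}
$$
At a point with weights $\mathbf W$, the derivative of $\mathsf{sm}$ in the direction $\boldsymbol\xi$ has $\ell_1$ norm
$$
\sum_jW_j\,|\xi_j-\mathbf W^*\boldsymbol\xi|\le4(1-W_1)\|\boldsymbol\xi\|_\infty.\tag{5.7}
$$
We divide the sections into three groups.

*1) Sections that are typical at all steps up to $t$, and weak at step $t-1$.* These are weak at every step $r<t$. We claim that $\|\mathbf W^r_\ell\|_\infty\le3m^{-3}$ for $r<t$. This is clear for $r=0$. If it holds before step $r$, then (5.1) and (5.6) at step $r$ bound the logit difference by $Km^{-2}$. So $\|\mathbf W^r_\ell\|_\infty\le e^{1+Km^{-2}}m^{-3}\le3m^{-3}$, proving the claim. Now (5.6) and (5.7) give
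$$
\|\mathbf W^t_\ell-\tilde{\mathbf W}^t_\ell\|_1\le Km^{-2}\|\boldsymbol\alpha^t\|_1.
$$

*2) Sections that are typical at all steps up to $t$, and not weak at step $t-1$.* By (2.4), these are strong at step $t$. By (5.5), the quantity (5.6) is at most $K'\kappa_0m/T\le x_*\upsilon/32$. Hence $\Lambda\ge x_*\upsilon/8$ along the whole segment between the two logit vectors. By (5.7),
$$
\|\mathbf W^t_\ell-\tilde{\mathbf W}^t_\ell\|_1\le Kme^{-x_*\upsilon/8}\|\boldsymbol\alpha^t\|_1\le m^{-2}\|\boldsymbol\alpha^t\|_1.
$$

*3) Sections that are atypical at some step up to $t$.* By (5.2), their total power is at most $Tm^{-3}+K\delta_{t+1}$. Each satisfies $\|\mathbf W^t_\ell-\tilde{\mathbf W}^t_\ell\|_1\le\min\{2,Km\|\boldsymbol\alpha^t\|_1\}$.

Summing over the three groups, and using (5.5) and $T^2\le m$,
$$
\mathsf d(\mathbf W^t,\tilde{\mathbf W}^t)\le KTm^{-2}\|\boldsymbol\alpha^t\|_1+K\delta_{t+1}\le\frac{K'}m\,\delta_t+K\delta_{t+1}\le K\delta_{t+1}.\tag{5.8}
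$$
For large $M$, the final constant does not depend on $K_5$.

### D. Step 4: Closing the induction

By Lemma 4(b), $\mathbf J_t(\tilde{\mathbf W}^t,\mathbf a_t)$ is within $K\delta_{t+1}$ of $\mathbf 0$, and $\Phi_i(\tilde{\mathbf W}^t)$ is within $K\delta_{t+1}$ of $D_{i,t}(c_t,\hat\tau_t)$ for $i=1,2$. By Lemma 4(c) and (5.8), the same is true with $\mathbf W^t$ in place of $\tilde{\mathbf W}^t$. In view of (4.3), this proves (4.6) and $\rho_{t+1}\le K\delta_{t+1}$. Choosing $K_5$ to exceed this $K$ and the one in (5.8) gives (5.3). ∎

## Appendix A: Proof of Lemma 1

Let $Y=b^{-1}\log\sum_{j\ge2}e^{b(Z_j-x_*)}$, so that $\Lambda(\mathbf W)=b(x-x_*+Z_1-Y)$. If $b\ge x_*$, then $e^{x_*Y}\le\sum_{j\ge2}e^{x_*(Z_j-x_*)}$, and the right side has mean at most $1$. Hence
$$
\mathbb P(Y>r)\le e^{-x_*r}\qquad(b\ge x_*).\tag{A.1}
$$
For fixed $r>0$, $(M-1)\mathcal Q(x_*-r)$ is of order $e^{rx_*}/x_*$. So for large $M$,
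$$
\mathbb P\big(\max_{j\ge2}Z_j\le x_*-r\big)\le e^{-(M-1)\mathcal Q(x_*-r)}\le e^{-m}.\tag{A.2}
$$

**(a)** By (A.1), except with probability $2e^{-\upsilon^2/8}$ we have $Z_1\ge-\upsilon/2$ and $Y\le\upsilon/4$. Then $\Lambda\ge x_*\upsilon/4$, and $1-W_1\le e^{-\Lambda}\le e^{-\upsilon^2/8}$.

**(b)** The quantity $\mathbb E\|\mathbf W(b,b)\|_\infty$ is the success probability of the maximum a posteriori rule, namely $\mathbb P(b+Z_1>\max_{j\ge2}Z_j)$. On $\{Z_1\le\upsilon/2\}$, the likelihood ratio of $b+Z_1$ against a standard Gaussian is at most $e^{b(b+\upsilon)/2}$. Without the shift, the first coordinate is the largest with probability $1/M$. Thus
$$
\mathbb E\|\mathbf W(b,b)\|_\infty\le e^{-\upsilon^2/8}+e^{b(b+\upsilon)/2}/M\le2e^{-\upsilon^2/8}.
$$
Now apply the second line of (2.2) with $x'=b$.

**(c)** By (A.2), except with probability $2e^{-\upsilon^2/8}$ we have $\max_{j\ge2}Z_j\ge x_*-1$ and $Z_1\le\upsilon/2$. Then $\max_{j\ge2}\log(W_j/W_1)\ge x_*\upsilon/4$. This gives the bound on $\phi_3$, and also $\mathbb EW_1\le3e^{-\upsilon^2/8}$.

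Next we use the usual integration-by-parts argument for the low-temperature phase of the random energy model [14]:
$$
b\,\big(1-\mathbb E\|\mathbf W\|^2\big)=\mathbb E[\mathbf Z^*\mathbf W]\le\mathbb E\max_jZ_j\le x_*.
$$
Substitute both bounds into $\phi_2=1-2W_1+\|\mathbf W\|^2$.

**(d)** Let $x=b=x_*+u$. By (A.1), (A.2) and $Y\ge\max_{j\ge2}Z_j-x_*$, we have $Y\to0$ in probability, uniformly in $u$. Hence $W_1-\mathbf 1\{Z_1>-u\}\to0$ in probability, which gives the first limit.

By (2.1), $\mathbb E\sum_{j\ge2}W_j^2=\mathbb E[W_1-W_1^2]\to0$. So $\phi_2(\mathbf W)-\mathbf 1\{Z_1<-u\}\to0$ in mean square. The smooth function $\mathbb E\phi_2(\mathbf W(x,b))$ is minimized over $b$ at $b=x$, where its $b$-derivative therefore vanishes. By (2.2),
$$
\mathsf{mmse}'(x)=\mathbb E[Z_1\phi_2(\mathbf W)]\to\mathbb E[Z_1\mathbf 1\{Z_1<-u\}]=\mathcal Q'(u).\qquad∎
$$

## Appendix B: Proof of Lemma 2

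Let $x_0=\mu_\ell/\tau_t$. Both arguments in (2.5) lie in an interval $I\subset(0,\infty)$ centred at $x_0$, of length $|I|\le K\sqrt m\,\varsigma$. For small $\kappa_1$ we have $|I|\le\upsilon/4$. A non-critical section has $|x_0-x_*|\ge x_*\chi/\tau_0=2\upsilon$, so Lemma 1(a) or 1(b) applies to all $x,b\in I$.

Let $V$ be the largest standard deviation of $\phi_i(\mathbf W(x,b))$ over $i=1,2$ and $x,b\in I$. By (2.1) and (2.2), for all $x,b\in I$,
$$
|\mathbb E\phi_i(\mathbf W(x,b))-\mathsf{mmse}(b)|\le V|I|,\qquad\mathsf{mmse}(x)\le\mathbb E\phi_2(\mathbf W(x,b))\le\mathsf{mmse}(b)+V|I|.
$$
Hence the left side of (2.6) is at most $2V|I|$. For critical sections we use $V\le2$. For strong sections we use $\phi_i\le2(1-W_1)$, and for weak sections $|\phi_i-1|\le2\|\mathbf W\|_\infty$. In both cases Lemma 1 gives $V^2\le4m^{-7}$. This proves (2.6).

Finally, $\phi_1^2\le\phi_1$ and $\phi_2^2\le2\phi_2$, so (2.1) and (2.2) give
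$$
\mathbb E\phi_1(\mathbf W(x,b))\le e^{|I|^2/2}\,\mathsf{mmse}(b)^{1/2},\qquad\mathsf{mmse}(b)\le\mathbb E\phi_2(\mathbf W(b,x_0))\le e^{|I|^2/2}\big(2\,\mathsf{mmse}(x_0)\big)^{1/2}.
$$
These imply (2.7). ∎

## Appendix C: Representation and Concentration Lemmas

### Proof of Lemma 3

Apply Gram–Schmidt to $\mathbf q^0,\mathbf q^1,\dots$ and to $\mathbf z^0,\mathbf z^1,\dots$, obtaining orthonormal vectors $\mathbf v_0,\mathbf v_1,\dots$ and $\mathbf f_0,\mathbf f_1,\dots$. If a vector lies in the span already constructed, choose the new direction by any fixed measurable rule. Let $\mathbf V_t$ and $\mathbf F_t$ collect the directions up to index $t$.

Reveal $\mathbf A\mathbf v_0,\mathbf A^*\mathbf f_0,\mathbf A\mathbf v_1,\mathbf A^*\mathbf f_1,\dots$ in this order. Since $\mathbf z^t=\mathbf w+\mathbf A\mathbf q^t+\Omega_t\mathbf z^{t-1}$, each direction is determined by the earlier products. By Gaussian conditioning [12], [13], the part of $\mathbf A$ orthogonal on both sides to the directions used so far is, given the past, distributed as for a fresh matrix.

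The component of $\sqrt n\mathbf A\mathbf v_i$ orthogonal to $\mathbf f_0,\dots,\mathbf f_{i-1}$ is therefore conditionally standard Gaussian on that subspace. Complete it with independent Gaussians along $\mathbf f_0,\dots,\mathbf f_{i-1}$ to obtain $\mathbf g_i$. In the same way, obtain $\mathbf h_j$ from the component of $\sqrt n\mathbf A^*\mathbf f_j$ orthogonal to $\mathbf v_0,\dots,\mathbf v_j$. Each of these vectors is standard Gaussian given the past, so they are independent.

Put $X_{ji}=\mathbf f_j^*\mathbf g_i$ for $j<i$, and $X_{ji}=\mathbf h_j^*\mathbf v_i$ for $j\ge i$. These are successive coordinates of fresh Gaussian vectors along known orthonormal directions, so they are i.i.d. $\mathcal N(0,1)$. By construction, $\sqrt n\,\mathbf f_j^*\mathbf A\mathbf v_i$ equals $\mathbf h_j^*\mathbf v_i$ for $j<i$, and $\mathbf f_j^*\mathbf g_i$ for $j\ge i$. Consequently,
$$
\sqrt n\mathbf A\mathbf V_t=\mathbf G_t+\mathbf F_{t-1}(\mathbf H_{t-1}^*\mathbf V_t-\mathbf X_t^-),\qquad\sqrt n\mathbf A^*\mathbf F_t=\mathbf H_t+\mathbf V_t(\mathbf G_t^*\mathbf F_t-\mathbf X_t^*),
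$$
where $\mathbf X_t^-$ is $\mathbf X_t$ without its last row.

Set $\mathbf u_t=\mathbf V_t^*\mathbf q^t/\sqrt n$ and $\mathbf a_t=\mathbf F_t^*\mathbf z^t/\sqrt n$. Substituting into (1.3) gives (4.1), with
$$
\mathbf r^t=\mathbf F_{t-1}\big[\sqrt n\big(\tfrac1n\mathbf H_{t-1}^*\mathbf q^t+\Omega_t\mathbf a_{t-1}\big)-\mathbf X_t^-\mathbf u_t\big],\qquad\boldsymbol\zeta^t=\mathbf V_t\big[\sqrt n\big(\tfrac1n\mathbf G_t^*\mathbf z^t-\mathbf u_t\big)-\mathbf X_t^*\mathbf a_t\big].
$$
The bounds (4.2) and the assertion about the span follow. Finally, $\mathbf a_0$ is a function of $\mathbf w$ and $\mathbf g_0$. ∎

### Proof of Lemma 4

We use three standard facts [16].

- A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r$ with probability at most $e^{-r^2/2}$.
- An $n\times j$ standard Gaussian matrix $\mathbf G$ has $\mathbb E\|\mathbf G\|\le\sqrt n+\sqrt j$, and $\mathbb P(\|\mathbf G^*\mathbf G/n-\mathbf I\|>r)\le2e^{Kj-\kappa nr^2}$ for $r\le1$.
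- A sum of $L$ independent variables of sub-Gaussian norm at most $K/L$ deviates from its mean by more than $r$ with probability at most $2e^{-\kappa Lr^2}$.

**(a)** The quantities $\|\mathbf G_t^*\mathbf G_t/n-\mathbf I\|$, $\|\mathbf G_t^*\mathbf w\|/n$ and $\|\mathbf X_t\|/\sqrt n$ are all at most $\delta_t$, except with probability $Ke^{K(t+1)-\kappa n\delta_t^2}$. Since $\delta_t^2\ge(t+1)\delta^2$ and $n\delta^2$ is large, these probabilities sum to at most $Ke^{-\kappa n\delta^2}$. Insert the three bounds into (4.1) and (4.2).

**(c)** Let $\sqrt m\,\Xi_\ell$ be the largest norm of a row of $\mathbf H_{\bar t,\ell}$. Each row has dimension at most $m$, so $\mathbb P(\Xi_\ell>4+r)\le M^{-3}e^{-mr^2/2}$. The function $\big(\frac1L\sum_\ell(\Xi_\ell-4)_+^2\big)^{1/2}$ therefore has mean at most $\delta/2$. It is $(Lm)^{-1/2}$-Lipschitz in $\mathbf H_{\bar t}$. Hence, except with probability $e^{-\kappa n\delta^2}$,
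$$
\frac1L\sum_\ell(\Xi_\ell-4)_+^2\le\delta^2.\tag{C.1}
$$
Each of the three statistics changes by at most $K\sum_\ell P_\ell(1+\Xi_\ell)\|\mathbf W_\ell-\mathbf W'_\ell\|_1$. By (C.1), this is at most $K\mathsf d(\mathbf W,\mathbf W')+K\delta$.

**(b)** Fix $(c,\mathbf a)$. Each scalar statistic, and each projection of $\mathbf J_t$ on a unit vector, is a sum of independent terms bounded by $K(1+\Xi_\ell)/L$. Using a $\frac12$-net of the unit sphere for $\mathbf J_t$, a deviation larger than $r$ has probability at most
$$
K\,5^{t}e^{-\kappa Lr^2}.\tag{C.2}
$$
The logits in section $\ell$ are $Km(1+\Xi_\ell)$-Lipschitz in $(c,\mathbf a)$, in the $\ell_\infty$ norm. Each summand is $K(1+\Xi_\ell)/L$-Lipschitz in the logits and in its explicit argument $\mathbf a$. So the statistics are $Km$-Lipschitz in $(c,\mathbf a)$ under (C.1), and their means are too.

It suffices to control a $\delta$-net of parameter values, which has at most $(KM)^{t+2}$ points. Take $r=(t+1)m\delta$ in (C.2). The failure probability at step $t$ is at most
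$$
\exp\{K(t+1)m-\kappa(t+1)^2m\,n\delta^2\},
$$
and these bounds sum to at most $Ke^{-\kappa n\delta^2}$.

**(d)** By part (a), $|c_0|\le\bar c:=K\delta$ and $P/2\le\hat\tau_0^2\le4\tau_0^2$. Since $\mathbf a_0$ is independent of $\mathbf h_0$, we may apply (C.2) at the three points $(c,\mathbf a_0)$ with $c\in\{-\bar c,0,\bar c\}$. With $r=\delta_1$, the failure probability is at most $Ke^{-\kappa n\delta^2}$.

Only the first logit of each section depends on $c$. The $\ell_1$ change of the weights is thus twice the change of $W_1$, which is monotone in $c$. Therefore
$$
\mathsf d\big(\tilde{\mathbf W}^0(c_0,\mathbf a_0),\tilde{\mathbf W}^0(0,\mathbf a_0)\big)\le2\Phi_1\big(\tilde{\mathbf W}^0(-\bar c,\mathbf a_0)\big)-2\Phi_1\big(\tilde{\mathbf W}^0(\bar c,\mathbf a_0)\big).
$$
By (2.2), $D_{i,0}(c,\hat\tau_0)$ is $K\sqrt m$-Lipschitz in $c$, so the right side is at most $K\delta_1$. Part (c) and the same Lipschitz bound transfer the estimates from $c=0$ to $c=c_0$. Since $\mathbf W^0=\tilde{\mathbf W}^0(c_0,\mathbf a_0)$, the claim follows from (4.3). ∎
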